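# The Skewness Barrier in Noise-Debiased Adversarial Training for Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-debiased adversarial training subtracts a noise-dependent penalty from the adversarial objective in kernel regression. It is known to be nearly minimax optimal for independent, light-tailed noise with median zero. We show that its behavior for general noise is decided by the vector $\mathbb E[\operatorname{sgn}(\varepsilon)k_X]$. If this vector vanishes, the method attains the minimax rate, even for covariate-dependent noise with only a bounded variance. If it does not vanish and the noise has a smooth density, the squared error at the best possible radius has exact order $n^{-\beta/(\beta+1)}$, where $j^{-\beta}$ is the eigenvalue decay. This holds for every such kernel and every target outside one explicit ray, however smooth, and we compute the leading constant. Ordinary adversarial training is polynomially faster under the same noise. The lower bound holds simultaneously for all radii and all bounded amounts subtracted, and it identifies how much of the penalty must be kept. Adding one linear term to the objective restores the minimax rate.

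## 1 Introduction

Adversarial training fits a model against the worst perturbation of each observation within a given radius (Goodfellow et al., 2015; Madry et al., 2018). It usually pays for this protection with accuracy on clean data. One remedy is to find the part of the objective responsible for the loss and subtract it. This paper determines when that remedy works in kernel regression.

Let $Y=f^*(X)+\varepsilon$, with $f^*$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. If each kernel feature may be moved by at most $\delta$, adversarial training minimizes the average of $(|Y_i-f(X_i)|+\delta\|f\|_{\mathcal H})^2$. Xie and Huo (2026) isolated the term $2\delta\,\mathbb E|\varepsilon|\,\|f\|_{\mathcal H}$ in this objective. They named it the *noise premium* and showed that it slows the worst-case prediction rate. Their noise-debiased estimator minimizes
$$
G_{\delta,m}(f,r)=\frac1n\sum_{i=1}^n\bigl(|Y_i-f(X_i)|+\delta r\bigr)^2-2\delta m r
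\quad\text{subject to } r\ge\|f\|_{\mathcal H},\tag{1}
$$
where $m$ estimates $\mathbb E|\varepsilon|$. They prove that it is minimax optimal up to a logarithm. Their conditions make the noise independent of $X$, light-tailed, and of median zero, and they ask whether these conditions can be weakened.

We show that independence and light tails can be dropped, but that skewness reverses the ranking of the two methods. The absolute residual in (1) pulls the fit toward the conditional median by an amount of order $\delta$. In ordinary adversarial training, the premium acts as a ridge penalty of order $\delta$. A small radius then suffices, and the pull is negligible. After debiasing, the ridge penalty has order $\delta^2$, so the squared pull is as large as the ridge parameter. This is the bias of a target with no smoothness beyond membership in $\mathcal H$.

Our main theorem shows that no choice of radius escapes this barrier, even a choice made with knowledge of $f^*$ and of the sample. The table gives the squared errors under skewed noise, for eigenvalues $j^{-2}$ and source exponent $1/2$.

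| Method | Squared error | Result |
|---|---|---|
| Noise-debiased, radius of Xie and Huo | $\asymp n^{-2/5}$ | Theorem 3.2 |
| Noise-debiased, best radius | $\asymp n^{-2/3}$ | Corollary 3.5 |
| Ordinary adversarial training, worst case | $\lesssim n^{-8/11}$ | Proposition 3.8 |
| Skew-corrected, worst case | $\lesssim n^{-4/5}$ (minimax) | Theorem 4.1 |

The main difficulty lies at small radii. There the estimator is nonlinear and close to interpolation, and concentration of the kernel operator is unavailable. We handle this range by an anti-concentration argument that covers all tuning parameters at once and assumes nothing about the eigenfunctions.

### 1.1 Related work

The feature-space formulation is due to Shafieezadeh-Abadeh et al. (2019) and Ribeiro et al. (2025). Xie and Huo (2026) is the closest work. It gives upper bounds for (1) under median-zero noise, and a lower bound for ordinary adversarial training on one model at the balancing radius. Peng (2026) shows that a related penalty makes input-space adversarial training of shallow networks suboptimal. We know of no earlier lower bound specific to the noise-debiased estimator.

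In fixed dimension, the first-order bias of adversarial training is known to contain a mean-sign term (Xie and Huo, 2025, Theorem 3.5). Bartl et al. (2021) give related expansions for Wasserstein robust optimizers. The drift in Theorem 3.2(i) is the nonparametric counterpart of that term. Our contribution is the exact limit that it places on every tuning of (1).

Kernel ridge regression (KRR) is minimax optimal up to source exponent $1/2$ (Caponnetto and De Vito, 2007) and saturates beyond it (Li et al., 2023). In this language, we show that (1) saturates at exponent zero. Monotonicity in the ridge parameter, which we use in one step, appears in Li et al. (2023, 2024). Their variance bounds concern a linear estimator at a deterministic penalty. Bellec (2018) gives fixed-design lower bounds for penalized least squares with data-driven tuning. Our correction follows the familiar practice of removing a first-order bias on an independent sample (Chernozhukov et al., 2018).

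### 1.2 Notation

The norm and inner product of $L^2(\mu)$ carry the subscript $\mu$. On $\mathbb R^n$ we use $\langle a,a'\rangle_n=n^{-1}\sum_i a_ia_i'$, and a function inside this product stands for its values at the sample. We write $a_n\ll a'_n$ for $a_n/a'_n\to0$, and $t_+=\max(t,0)$. The relation $U_n\asymp_P a_n$ means that $U_n/a_n$ and its reciprocal are $O_P(1)$. Statements about an estimator apply to all minimizers, with outer probability where needed. Constants $c,C$ do not depend on $n$, $\delta$ or $m$.

Section 2 sets up the problem, Sections 3–5 state the results, and Section 6 discusses them. All proofs are in Section S1.

## 2 Problem Formulation

### 2.1 Kernel setup and assumptions

Let $X\sim\mu$. Let $k$ be a measurable kernel with $k(x,x)\le1$ and separable RKHS $\mathcal H$. Write $k_x=k(x,\cdot)$ and $T\phi=\mathbb E[\phi(X)k_X]$. The positive eigenvalues of $T$ are $\sigma_1\ge\sigma_2\ge\cdots$, with eigenfunctions $\varphi_j\in\mathcal H$ orthonormal in $L^2(\mu)$. Thus $\langle f,\varphi_j\rangle_\mu=\sigma_j\langle f,\varphi_j\rangle_{\mathcal H}$ for $f\in\mathcal H$.

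The observations are i.i.d., and the law of $(X,\varepsilon)$ is fixed. **The next three assumptions hold throughout.**

**Assumption 2.1 (Data-generating mechanism).** $Y=f^*(X)+\varepsilon$, where $\mathbb E[\varepsilon\mid X]=0$, $\mathbb E[\varepsilon^2\mid X]\le\sigma^2$, and $\mathbb P(\varepsilon=0)=0$.

**Assumption 2.2 (Source condition).** $f^*=T^\alpha g$ with $\|g\|_{\mathcal H}\le R$ and $0<\alpha\le1/2$.

**Assumption 2.3 (Eigenvalue decay).** $c_\beta j^{-\beta}\le\sigma_j\le C_\beta j^{-\beta}$ for all $j$, with $c_\beta>0$ and $\beta>1$.

Smoother targets satisfy Assumption 2.2 with $\alpha=1/2$, so our lower bounds cover them. The next two assumptions are used only where stated.

**Assumption 2.4 (Smooth noise density).** Given $X=x$, the noise has a positive density $p(\cdot\mid x)$, and $t\mapsto\log p(t\mid x)+Lt^2/2$ is convex for a fixed $L>0$.

**Assumption 2.5 (Conditions for exact constants).** $j^\beta\sigma_j\to c_0$, $\mathbb E[\varepsilon^2\mid X]=\sigma^2$, and $\mathbb E[\varepsilon^4\mid X]$ is bounded.

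Assumption 2.4 holds for any noise to which an independent $N(0,1/L)$ variable is added. In that case $p(t\mid x)e^{Lt^2/2}$ is a Laplace transform, and hence log-convex.

Put $\rho=\|f^*\|_{\mathcal H}\le R$ and $m_0=\mathbb E|\varepsilon|$. We measure skewness by
$$
b(x)=\mathbb E[\operatorname{sgn}\varepsilon\mid X=x],\qquad
\bar b=\sum_j\langle b,\varphi_j\rangle_\mu\varphi_j,\qquad
B=\|\bar b\|_\mu^2 .
$$
Since the noise is conditionally centered, $|b|<1$ almost everywhere, so $B<1$. Also, $B=0$ exactly when $Tb=\mathbb E[\operatorname{sgn}(\varepsilon)k_X]=0$. The assumptions of Xie and Huo (2026) imply $b=0$.

For an example with $B>0$ that satisfies Assumptions 2.4 and 2.5, take $k(x,x')=\min(x,x')$, $X$ uniform on $[0,1]$, and independent noise $\frac23N(-1,1)+\frac13N(2,1)$.

Three sequences recur:
$$
\delta_n=n^{-\frac{\beta}{2\beta(2\alpha+1)+2}},\qquad
\nu_n=\delta_n^{2\alpha+1},\qquad
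\omega_n=n^{-\frac{\beta}{2\beta+2}} .
$$
They are the radius prescribed by Xie and Huo, the minimax $L^2(\mu)$ rate, and the barrier rate. They satisfy $\nu_n\ll\omega_n\ll\delta_n$, as well as $\delta_n^{-1/\beta}n^{-1/2}=\nu_n$ and $\omega_n^{-1/\beta}n^{-1/2}=\omega_n$.

### 2.2 Noise-debiased adversarial training

Let $\mathcal H_n=\operatorname{span}\{k_{X_1},\dots,k_{X_n}\}$. For $\delta>0$ and $m\ge0$, let $\widetilde f_{\delta,m}$ be the function component of a minimizer of (1) over $f\in\mathcal H_n$. The choice $m=0$ gives ordinary adversarial training.

The two-stage method uses two further independent samples of size $n$. The first gives the KRR estimator $\widehat f^a$ with penalty $\delta_n^2$. The second gives
$$
\widetilde m=\frac1n\sum_{i=1}^n|Y_i^e-\widehat f^a(X_i^e)| .
$$

Write $Sf=(f(X_i))_i$, $S^*a=n^{-1}\sum_i a_ik_{X_i}$, $T_n=S^*S$, and $\mathbf Y=(Y_i)_i$. Let $\widehat m(f)=n^{-1}\sum_i|Y_i-f(X_i)|$. A *sign vector* of $f$ is any $s\in[-1,1]^n$ with $s_i(Y_i-f(X_i))=|Y_i-f(X_i)|$ for all $i$. We call $(f,\lambda,\tau)\in\mathcal H_n\times[0,\infty)^2$ a *ridge triple* if
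$$
(T_n+\lambda)f=S^*(\mathbf Y+\tau s)\quad\text{for some sign vector $s$ of $f$.}\tag{2}
$$
Thus $f$ is a ridge fit to responses that have been moved by at most $\tau$. KRR is the case $\tau=0$.

**Proposition 2.6 (Ridge representation).** *Let $(f,r)$ minimize (1) with $f\ne0$, and put $\tau=\delta r$. Then $\tau\le2m+\|\mathbf Y\|_n$, and $(f,\lambda,\tau)$ is a ridge triple with*
$$
\lambda r=\delta\bigl(\tau+\widehat m(f)-m\bigr).\tag{3}
$$
*If $\lambda>0$, then $r=\|f\|_{\mathcal H}$.*

## 3 Prediction Error Rate

### 3.1 Error at a given radius

**Theorem 3.1 (Upper bound).** *Let $\delta\in[n^{-1/2}\log n,1]$ be deterministic, and let $m\ge0$ be possibly random. Uniformly over the source ball,*
$$
\|\widetilde f_{\delta,m}-f^*\|_\mu
=O_P\bigl(\delta^{2\alpha+1}+\delta^{-1/\beta}n^{-1/2}+\sqrt B\,\delta+|m-m_0|\bigr),
$$
*and $\widetilde m-m_0=O_P(\nu_n)$.*

If $B=0$, the two-stage estimator at radius $\delta_n$ therefore has error $O_P(\nu_n)$. This needs neither independence nor light tails. The next result shows that the term $\sqrt B\,\delta$ is a real bias. Put
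$$
\kappa=\frac B{1-B},\qquad
v=\frac{\pi\sigma^2c_0^{1/\beta}}{\beta^2\sin(\pi/\beta)},\qquad
F(\ell)=\kappa\rho^2\ell+v(\beta-1+\kappa)\,\ell^{-1/\beta}.
$$

**Theorem 3.2 (Drift and exact error).** *Fix $f^*$.*

*(i) If $\delta$ is deterministic, $\omega_n\ll\delta\ll1$, and $m-m_0=o_P(\delta)$, then*
$$
\|\widetilde f_{\delta,m}-f^*-\delta\rho\,\bar b\|_\mu=o_P(\delta).
$$

*(ii) Suppose Assumption 2.5 holds and $m-m_0=o_P(\omega_n)$. For $\delta=\omega_n\sqrt{\ell/(1-B)}$, uniformly over $\ell$ in compact subsets of $(0,\infty)$,*
$$
\omega_n^{-2}\|\widetilde f_{\delta,m}-f^*\|_\mu^2=F(\ell)+o_P(1).
$$

When $B>0$, the squared error at the prescribed radius is thus $(B\rho^2+o_P(1))\delta_n^2$. This rate deteriorates as the assumed smoothness $\alpha$ increases.

### 3.2 Lower bound for all radii

To rule out the remaining radii, we first bound the error of all weakly regularized ridge triples. Let $\underline\lambda=n^{-1}\log^2n$.

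**Theorem 3.3 (Variance floor).** *Suppose Assumption 2.4 holds. There is $c_1>0$, depending only on $\beta,c_\beta,C_\beta,L$, with the following property. With probability tending to one, every ridge triple with $0\le\lambda\le(\log n)^{-3\beta}$ and $\tau\le n$ satisfies*
$$
\|f-f^*\|_\mu^2\ge\frac{c_1}{n}\max(\lambda,\underline\lambda)^{-1/\beta}.
$$

The quantity $\gamma=m_0-m$ measures the part of the premium that is left in the objective. Define
$$
\psi_n(\gamma)=\bigl[n^\beta(\omega_n+\gamma_+)\bigr]^{-1/(2\beta+1)} .
$$
This equals $\omega_n$ for $\gamma\le0$ and has order $n^{-\beta/(2\beta+1)}$ at $\gamma=m_0$.

**Theorem 3.4 (Skewness barrier).** *Suppose Assumption 2.4 holds and $B>0$. Fix $m_{\max}<\infty$ and any $f^*\notin\{t\,Tb:t\ge0\}$. There is $c>0$ such that, with probability tending to one,*
$$
\|\widetilde f_{\delta,m}-f^*\|_\mu\ge c\max\bigl\{\psi_n(m_0-m),\ \min(\delta,\omega_n)\bigr\}
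$$
*simultaneously for all $\delta>0$ and all $m\in[0,m_{\max}]$.*

Because the bound is simultaneous, it covers cross-validation and every other data-dependent rule.

**Corollary 3.5 (Exact error at the best radius).** *Under the conditions of Theorem 3.4, let $m-m_0=o_P(\omega_n)$, as holds for $m=\widetilde m$. Then $\inf_{\delta>0}\|\widetilde f_{\delta,m}-f^*\|_\mu\asymp_P\omega_n$. If Assumption 2.5 also holds, then in probability*
$$
n^{\frac\beta{\beta+1}}\inf_{\delta>0}\|\widetilde f_{\delta,m}-f^*\|_\mu^2\ \longrightarrow\
(\beta+1)(\kappa\rho^2)^{\frac1{\beta+1}}\left(\frac{v(\beta-1+\kappa)}\beta\right)^{\frac\beta{\beta+1}} .
$$

The limit depends on $f^*$ only through its RKHS norm, so additional smoothness does not improve even the constant. Under Assumption 2.4, the two-stage method can be tuned to the minimax rate if and only if $B=0$.

**Remark 3.6 (The excluded ray).** The exception is necessary. If $f^*=t\,Tb$ with $t\ge0$, the drift cancels the ridge bias at the fixed radius $\delta=\|Tb\|_{\mathcal H}$. The error at that radius is $O_P(n^{-1/2}+|m-m_0|)$, as shown in Section S1.3.

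### 3.3 Comparison with partial and no debiasing

The dependence on $m$ in Theorem 3.4 is sharp down to the minimax rate.

**Theorem 3.7 (Partial debiasing).** *Fix $f^*\ne0$. Let $\gamma_n\in[0,m_0]$ be deterministic and $m=m_0-\gamma_n+O_P(\omega_n)$. For $\delta=\min\{\psi_n(\gamma_n),\delta_n^2/\gamma_n\}$,*
$$
\|\widetilde f_{\delta,m}-f^*\|_\mu=O_P\bigl(\nu_n+\psi_n(\gamma_n)\bigr).
$$

For a target as in Theorem 3.4, the rate $\nu_n$ is therefore attainable if and only if $\gamma_n\gtrsim\delta_n^{1-2\alpha}$. At $\alpha=1/2$, a constant fraction of the premium must be kept.

Theorem 3.7 concerns a fixed target, whereas Xie and Huo compare methods over the whole source ball. The ranking is reversed under that criterion too, because their rate for ordinary adversarial training survives skewness.

**Proposition 3.8 (Ordinary adversarial training).** *Let $\delta=n^{-\beta(\alpha+1)/(\beta(2\alpha+1)+\alpha+1)}$. For any $B$, uniformly over the source ball,*
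$$
\|\widetilde f_{\delta,0}-f^*\|_\mu^2=O_P\Bigl(n^{-\frac{\beta(2\alpha+1)}{\beta(2\alpha+1)+\alpha+1}}\Bigr)=o_P(\omega_n^2).
$$

## 4 Skew-Corrected Adversarial Training

By Theorem 3.4, no bounded choice of $m$ repairs the estimator at radius $\delta_n$. When $\bar b$ is constant, the leading drift is only a shift of the intercept. For covariate-dependent noise, however, $\bar b$ need be neither constant nor smooth. It suffices to estimate $Tb$, and the two auxiliary samples already allow this. Set
$$
w=\delta_n\|\widehat f^a\|_{\mathcal H}\cdot\frac1n\sum_{i=1}^n\operatorname{sgn}\bigl(Y_i^e-\widehat f^a(X_i^e)\bigr)k_{X_i^e}.
$$
Let $(\check f,\check r)$ minimize
$$
G_{\delta_n,\widetilde m}(f,r)+2\langle w,f\rangle_{\mathcal H}
\quad\text{over } f\in\mathcal H_n+\mathbb Rw,\ \ r\ge\|f\|_{\mathcal H}.
$$
This is a convex program with one more variable than (1).

**Theorem 4.1 (Minimax rate after correction).** *Suppose the conditional noise densities exist and are uniformly bounded, as they are under Assumption 2.4. For any $B$, uniformly over the source ball,*
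$$
\|\check f-f^*\|_\mu=O_P(\nu_n).
$$

## 5 Over-Debiasing Threshold

The barrier rate also appears without skewness, when slightly too much is subtracted.

**Theorem 5.1 (Exact threshold).** *Suppose $B=0$, and fix $f^*\ne0$ and $t\in\mathbb R$. Let $m=m_0+t\rho\delta_n+o_P(\delta_n)$.*

*(i) If $t<1$, then $\|\widetilde f_{\delta_n,m}-f^*\|_\mu=O_P(\nu_n)$.*

*(ii) If $t>1$ and Assumption 2.4 holds, then $\|\widetilde f_{\delta_n,m}-f^*\|_\mu\asymp_P\omega_n$.*

The theorem covers Gaussian noise. The bound of Xie and Huo (2026, Theorem 4.2) contains the term $|m-m_0|$ and so gives only order $\delta_n$ when $t\neq0$. For a fixed target, the actual rate stays minimax until the overestimate reaches $\delta_n\|f^*\|_{\mathcal H}$. It then jumps to $\omega_n$.

## 6 Discussion

The noise premium biases adversarial training, but it also provides regularization at a small radius. Removing it forces a larger radius, at which the pull toward the median dominates the error. Under skewed noise, one must either keep part of the premium or correct for the pull.

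Our results are asymptotic and hold in probability. The constant in Corollary 3.5 scales as $B^{1/(\beta+1)}$ for small $B$, so mild skewness may be visible only in large samples. The lower bound for all radii uses Assumption 2.4, which excludes discrete noise. Theorem 3.2 does cover such noise, but only for vanishing radii of order at least $\omega_n$. We have not studied the adversarial loss of the corrected estimator.

## S1 Proofs of Main Results

Throughout, $h=f-f^*$, $s^*=(\operatorname{sgn}\varepsilon_i)_i$, and $\bar m=\widehat m(f^*)$. Note that $\bar m-m_0=O_P(n^{-1/2})$. We abbreviate $G=G_{\delta,m}$, use $\varepsilon$ also for the vector of errors, and set
$$
\|u\|_{[\lambda]}^2=\|u\|_\mu^2+\lambda\|u\|_{\mathcal H}^2 .
$$

### S1.1 Proof of Proposition 2.6: Ridge representation

Comparison with $(0,0)$ gives $\tau^2-2m\tau\le\|\mathbf Y\|_n^2$, which bounds $\tau$. The problem is convex and satisfies Slater's condition. Since $r\ge\|f\|_{\mathcal H}>0$, the optimality conditions give a sign vector $s$ and a multiplier $\chi\ge0$ with
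$$
S^*(\mathbf Y-Sf+\tau s)=\frac{\chi f}{\|f\|_{\mathcal H}},\qquad
\delta(\tau+\widehat m(f)-m)=\chi,\qquad
\chi(r-\|f\|_{\mathcal H})=0 .
$$
Take $\lambda=\chi/r$. ∎

### S1.2 Concentration and comparison tools

We use one published inequality (Rudi et al., 2015, Proposition 8). For $0<\lambda\le\sigma_1$ and $0<\eta<1$, with probability at least $1-\eta$,
$$
\|(T+\lambda)^{-1/2}(T_n-T)(T+\lambda)^{-1/2}\|_{\rm op}\le C(\sqrt x+x),
\qquad x=\frac{\log(8/(\eta\lambda))}{n\lambda},
$$
where $C$ is absolute. Let $\theta$ be the left side at $\lambda=\underline\lambda$. Then $\theta=o_P(1)$, and
$$
\bigl|\|u\|_n^2-\|u\|_\mu^2\bigr|\le\theta\|u\|_{[\lambda]}^2\qquad(u\in\mathcal H,\ \lambda\ge\underline\lambda).\tag{4}
$$
We work on the event $\theta\le1/4$, which depends only on the design.

Define
$$
Z(\lambda)=\|(T+\lambda)^{-1/2}S^*\varepsilon\|_{\mathcal H}+\|(T+\lambda)^{-1/2}(S^*s^*-Tb)\|_{\mathcal H}.
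$$
The function $Z$ is nonincreasing. Let $\mathcal N(\lambda)=\sum_j\sigma_j/(\sigma_j+\lambda)\lesssim\lambda^{-1/\beta}$. Computing second moments gives
$$
\mathbb EZ(\lambda)\le(\sigma+1)\sqrt{\mathcal N(\lambda)/n}\lesssim\lambda^{-1/(2\beta)}n^{-1/2}.
$$
In particular, $Z(\underline\lambda)=o_P(1)$. None of $\theta$, $Z$, $\bar m$ depends on $f^*$, which is why our upper bounds are uniform.

Put $A(\lambda)=\min\{R\lambda^{\alpha+1/2},\rho\sqrt\lambda\}$. Since $\alpha\le1/2$, spectral calculus gives $\lambda\|(T+\lambda)^{-1/2}f^*\|_{\mathcal H}\le A(\lambda)$. By Cauchy–Schwarz,
$$
\begin{gathered}
|\langle\varepsilon,h\rangle_n|\le Z(\lambda)\|h\|_{[\lambda]},\qquad
|\langle s^*,h\rangle_n-\langle\bar b,h\rangle_\mu|\le Z(\lambda)\|h\|_{[\lambda]},\\
\lambda|\langle f^*,h\rangle_{\mathcal H}|\le A(\lambda)\|h\|_{[\lambda]} .
\end{gathered}\tag{5}
$$
We also use $\|(T+\lambda)^{-1/2}T\phi\|_{\mathcal H}\le\|\phi\|_\mu$ and $Tb=T\bar b$.

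**Lemma S1.1 (Residual signs).** *For every $f\in\mathcal H$ and every sign vector $s$ of $f$,*
$$
-\langle s^*,h\rangle_n\le\widehat m(f)-\bar m\le-\langle s,h\rangle_n.\tag{6}
$$
*The following implications hold uniformly over any random family of functions on which the hypothesis is uniform.*

*(a) If $\|h\|_n=o_P(1)$, then $\|s-s^*\|_n=o_P(1)$.*

*(b) If $\underline\lambda\le a^2\to0$ and $\|h\|_{[a^2]}=O_P(a)$, then $\widehat m(f)-\bar m=-\langle\bar b,h\rangle_\mu+o_P(a)$.*

*Proof.* Both inequalities in (6) are subgradient inequalities for the absolute value. If $s_i\ne s_i^*$, then $|\varepsilon_i|\le|h(X_i)|$. Hence, for each $t>0$,
$$
\|s-s^*\|_n^2\le\frac4n\#\{i:|\varepsilon_i|\le t\}+\frac{4\|h\|_n^2}{t^2}.
$$
Since $\mathbb P(\varepsilon=0)=0$, this proves (a). In (b), (4) gives $\|h\|_n=O_P(a)$. By (a), the two bounds in (6) then differ by $o_P(a)$. Now apply (5). ∎

**Lemma S1.2 (Ridge triples).** *Every ridge triple satisfies*
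$$
\|h\|_n^2+\lambda\|h\|_{\mathcal H}^2\le\langle\varepsilon+\tau s^*,h\rangle_n-\lambda\langle f^*,h\rangle_{\mathcal H}.\tag{7}
$$
*If $\lambda\ge\underline\lambda$, then*
$$
\|h\|_{[\lambda]}\le2\bigl[A(\lambda)+(1+\tau)Z(\lambda)+\sqrt B\,\tau\bigr].\tag{8}
$$

*Proof.* Pair (2) with $h$ and use $\langle s,h\rangle_n\le\langle s^*,h\rangle_n$ from (6). This gives (7). Then (4) and (5) give (8). ∎

Call $(f,r)\in\mathcal H\times\mathbb R$ *feasible* if $r\ge\|f\|_{\mathcal H}$. For such a pair, put
$$
V^2=\|h\|_{\mathcal H}^2+r^2-\|f\|_{\mathcal H}^2,\qquad D^2=\|h\|_\mu^2+\delta^2V^2 .
$$
Since $V^2=r^2+\rho^2-2\langle f,f^*\rangle_{\mathcal H}$, we have
$$
V\ge\max\{\|h\|_{\mathcal H},|r-\rho|\},\qquad r^2-\rho^2=V^2+2\langle f^*,h\rangle_{\mathcal H}.\tag{9}
$$
Expanding (1) gives
$$
\begin{aligned}
G(f,r)-G(f^*,\rho)={}&\|h\|_n^2-2\langle\varepsilon,h\rangle_n+2\delta r(\widehat m(f)-\bar m)\\
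&+2\delta(r-\rho)(\bar m-m)+\delta^2(r^2-\rho^2).
\end{aligned}\tag{10}
$$

Let $w\in\mathcal H$. We take $w=0$ except in Section S1.8. Call a feasible pair *competitive* if
$$
G(f,r)+2\langle w,f\rangle_{\mathcal H}\le G(f^*,\rho)+2\langle w,f^*\rangle_{\mathcal H}.
$$
Projection onto $\mathcal H_n+\mathbb Rw$ preserves feasibility and the objective. Our minimizers are therefore minimal among all feasible pairs. The competitive pairs form a convex set that contains these minimizers and $(f^*,\rho)$.

**Lemma S1.3 (Competitive pairs).** *Let $(f,r)$ be competitive.*

*(a) Let $\underline\lambda\le\delta^2\le1$ and $\Gamma=\|(T+\delta^2)^{-1/2}(\delta\rho Tb-\delta^2f^*-w)\|_{\mathcal H}$. Then*
$$
\bigl(1-\sqrt B-\theta-2Z(\delta^2)\bigr)D\le2\bigl[(1+R)Z(\delta^2)+|\bar m-m|+\Gamma\bigr].
$$

*(b) Let $w=0$ and $r+\rho>0$. If $\Lambda:=\delta^2+2\delta(\bar m-m)/(r+\rho)\ge\underline\lambda$, then*
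$$
(\|h\|_\mu^2+\Lambda V^2)^{1/2}\le4\bigl[A(\Lambda)+(1+\delta r)Z(\Lambda)+\sqrt B\,\delta r\bigr].
$$

*Proof.* By (6) and (10),
$$
\|h\|_n^2+\delta^2(r^2-\rho^2)+2\delta(r-\rho)(\bar m-m)
\le2\langle\varepsilon+\delta rs^*,h\rangle_n-2\langle w,h\rangle_{\mathcal H}.\tag{11}
$$
For (a), use (9) to rewrite this as
$$
\begin{aligned}
\|h\|_n^2+\delta^2V^2\le{}&2\langle\varepsilon,h\rangle_n+2\delta r\bigl(\langle s^*,h\rangle_n-\langle\bar b,h\rangle_\mu\bigr)+2\delta(r-\rho)\langle\bar b,h\rangle_\mu\\
&+2\langle\delta\rho Tb-\delta^2f^*-w,h\rangle_{\mathcal H}-2\delta(r-\rho)(\bar m-m).
\end{aligned}
$$
The left side is at least $(1-\theta)D^2$. With $Z=Z(\delta^2)$, the five terms on the right are at most
$$
2ZD,\qquad 2(R+D)ZD,\qquad \sqrt BD^2,\qquad 2\Gamma D,\qquad 2|\bar m-m|D .
$$
This proves (a). For (b), the left side of (11) equals $\|h\|_n^2+\Lambda V^2+2\Lambda\langle f^*,h\rangle_{\mathcal H}$. Apply (4) and (5) at $\Lambda$. ∎

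### S1.3 Proof of Theorem 3.1: Upper bound

In Lemma S1.3(a), the coefficient of $D$ is $1-\sqrt B-o_P(1)$, and $\Gamma\le R\sqrt B\,\delta+R\delta^{2\alpha+1}$. This proves the first claim.

Applying (8) with $\tau=0$ to the preliminary sample gives
$$
\|\widehat f^a-f^*\|_{[\delta_n^2]}=O_P(\nu_n).\tag{12}
$$
The difference between $\widetilde m$ and $n^{-1}\sum_i|\varepsilon_i^e|$ is at most $n^{-1}\sum_i|(\widehat f^a-f^*)(X_i^e)|$. This is $O_P(\nu_n)$ by (12) and the conditional Markov inequality. Hence $\widetilde m-m_0=O_P(\nu_n)$. ∎

For Remark 3.6, the stated choices give $\delta\rho Tb=\delta^2f^*$. Thus Lemma S1.3(a) applies with $\Gamma=0$ and a fixed $\delta$.

### S1.4 Proof of Theorem 3.2: Drift and exact error

Put $\lambda=(1-B)\delta^2$ and $\xi_\lambda=(T+\lambda)^{-1}S^*\varepsilon$, so that $\|\xi_\lambda\|_{[\lambda]}\le Z(\lambda)$.

**Lemma S1.4 (Expansion).** *Let $a\to0$ be deterministic with $a\gtrsim\omega_n$. Fix $Q\ge1$, and suppose $m-m_0=o_P(a)$. Uniformly over $\delta\in[a,Qa]$, minimizers of (1) satisfy*
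$$
\|h-\xi_\lambda-\delta r\bar b\|_\mu=o_P(a),\qquad r^2=\rho^2+\|\xi_\lambda\|_{\mathcal H}^2+o_P(1).
$$

*Proof.* Call a family of feasible pairs *local* if $D=O_P(a)$ uniformly over the family. Since $Z(a^2)=O_P(a)$, Lemma S1.3(a) shows that the minimizers are local. On a local family, $r$ and $\|h\|_{\mathcal H}$ are $O_P(1)$. Also, (5) gives $\langle f^*,h\rangle_{\mathcal H}=O_P(a^{2\alpha})$.

Insert (4) and Lemma S1.1(b) into (10), and complete the square. On a local family,
$$
G(f,r)-G(f^*,\rho)=\|h-\delta r\bar b\|_\mu^2-2\langle\varepsilon,h\rangle_n+\lambda(r^2-\rho^2)-B\delta^2\rho^2+o_P(a^2).
$$
Let $b_a=(T+a^2)^{-1}Tb$. By dominated convergence,
$$
\|b_a-\bar b\|_\mu^2+a^2\|b_a\|_{\mathcal H}^2=\sum_j\frac{a^2}{\sigma_j+a^2}\langle b,\varphi_j\rangle_\mu^2\to0 .
$$
Moreover, $\langle\varepsilon,b_a\rangle_n=O_P(n^{-1/2})=o_P(a)$. With $h'=h-\delta rb_a$, (9) gives
$$
r^2-\rho^2=\|h'\|_{\mathcal H}^2+(r^2-\|f\|_{\mathcal H}^2)+o_P(1).\tag{13}
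$$
Completing the square in $h'$ now yields
$$
G(f,r)-G(f^*,\rho)=\|h'-\xi_\lambda\|_{[\lambda]}^2+\lambda(r^2-\|f\|_{\mathcal H}^2)-\|\xi_\lambda\|_{[\lambda]}^2-B\delta^2\rho^2+o_P(a^2).\tag{14}
$$
The first two terms on the right are nonnegative. The next two do not depend on $(f,r)$.

For comparison, take $r_0=\|f^*+\xi_\lambda\|_{\mathcal H}$, $f=f^*+\xi_\lambda+\delta r_0b_a$, and $r=\|f\|_{\mathcal H}$. These pairs are local, since $Z((1-B)a^2)=O_P(a)$. They satisfy $r-r_0=o_P(1)$ and $h'-\xi_\lambda=\delta(r_0-r)b_a$. The first two terms in (14) are therefore $o_P(a^2)$ for these pairs, and hence also for the minimizers. Together with (13), this proves the lemma. ∎

**Part (i).** Take $a=\delta$. Since $\delta\gg\omega_n$, we have $\|\xi_\lambda\|_{[\lambda]}=o_P(\delta)$. The lemma gives $r=\rho+o_P(1)$ and the claim.

**Part (ii).** Here $\lambda=\ell\omega_n^2$ and $\|\xi_\lambda\|_\mu=O_P(\omega_n)$ uniformly in $\ell$. For each fixed $j$,
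$$
|\langle\xi_\lambda,\varphi_j\rangle_\mu|\le|\langle\varepsilon,\varphi_j\rangle_n|=o_P(\omega_n).
$$
Approximating $\bar b$ by a finite sum shows that $\langle\xi_\lambda,\bar b\rangle_\mu=o_P(\omega_n)$ uniformly. Since $B\delta^2=\kappa\lambda$, the lemma gives
$$
\|h\|_\mu^2=\kappa\rho^2\lambda+\|\xi_\lambda\|_\mu^2+\kappa\lambda\|\xi_\lambda\|_{\mathcal H}^2+o_P(\omega_n^2).\tag{15}
$$

The quantities $\|\xi_\lambda\|_\mu^2$ and $\lambda\|\xi_\lambda\|_{\mathcal H}^2$ have the form
$$
\frac1{n^2}\sum_{i,i'}\varepsilon_i\varepsilon_{i'}\langle k_{X_i},Jk_{X_{i'}}\rangle_{\mathcal H},
$$
with $J=T(T+\lambda)^{-2}$ and $J=\lambda(T+\lambda)^{-2}$, respectively. The mean is $\sigma^2\operatorname{Tr}(JT)/n$. Because $J\preceq(T+\lambda)^{-1}$, the diagonal part has variance $O(\mathcal N(\lambda)/(n^3\lambda))$. The off-diagonal part has variance at most $2\sigma^4\mathcal N(\lambda)/n^2$. Both variances are $o(\omega_n^4)$.

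The traces are Riemann sums for the integrals
$$
\int_0^\infty\frac{dx}{(1+x^\beta)^2}=\frac{(\beta-1)\pi}{\beta^2\sin(\pi/\beta)},\qquad
\int_0^\infty\frac{x^\beta\,dx}{(1+x^\beta)^2}=\frac{\pi}{\beta^2\sin(\pi/\beta)},
$$
multiplied by $(c_0/\lambda)^{1/\beta}$. Hence, in probability,
$$
\omega_n^{-2}\|\xi_\lambda\|_\mu^2\to v(\beta-1)\ell^{-1/\beta},\qquad
\|\xi_\lambda\|_{\mathcal H}^2\to v\ell^{-1-1/\beta}.
$$
Both left sides are monotone in $\ell$ and both limits are continuous, so the convergence is uniform on compact sets. Substituting into (15) gives $F(\ell)$. ∎

### S1.5 Proof of Theorem 3.3: Variance floor

**Proof strategy.** A small error forces the modified response $z=\mathbf Y+\tau s$ to be almost orthogonal to a $d$-dimensional subspace. Although $z$ is nonlinear in $\mathbf Y$, the dependence is strongly monotone. This confines $\mathbf Y$ to a set of probability at most $e^{-d}$. Polynomially many such sets cover all values of $(\lambda,\tau)$.

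Condition on a design with $\theta\le1/4$. Fix an integer $d\ge\log^2n$ with $\bar\lambda:=\sigma_{2d}\ge\underline\lambda$, and consider $\lambda\in[0,\bar\lambda]$.

***Step 1: rewrite the equation.*** Let $\Phi_\lambda=(T_n+\lambda)^{-1}S^*$. The inverse is taken on $\mathcal H_n$, where it exists also for $\lambda=0$. Put $M_\lambda=I-S\Phi_\lambda$, so that $0\preceq M_\lambda\preceq I$.

For a ridge triple, $f=\Phi_\lambda z$ and $M_\lambda z=\mathbf Y-Sf+\tau s$. Let $\operatorname{clip}_\tau$ denote coordinatewise truncation to $[-\tau,\tau]$. The definition of a sign vector gives
$$
z-\mathbf Y=\operatorname{clip}_\tau(M_\lambda z).\tag{16}
$$

***Step 2: bound the error by a projection of $z$.*** Choose a $d$-dimensional subspace $U$ of $\operatorname{span}\{\varphi_d,\dots,\varphi_{2d}\}$ that is $\mathcal H$-orthogonal to $f^*$. By (4), $T_n+\bar\lambda\succeq\frac34(T+\bar\lambda)$. For $u\in U$, monotonicity in $\lambda$ gives
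$$
\langle\Phi_\lambda^*u,Su\rangle_n
\ge\langle u,(T_n+\bar\lambda)^{-1}T_nu\rangle_{\mathcal H}
\ge\|u\|_{\mathcal H}^2-\tfrac43\bar\lambda\langle u,(T+\bar\lambda)^{-1}u\rangle_{\mathcal H}
\ge\tfrac13\|u\|_{\mathcal H}^2 .
$$
Also $\|Su\|_n^2\le2\sigma_d\|u\|_{\mathcal H}^2$ by (4). Therefore
$$
\|u\|_{\mathcal H}\le3\sqrt{2\sigma_d}\,\|\Phi_\lambda^*u\|_n .
$$
In particular, $W_\lambda=\Phi_\lambda^*U$ has dimension $d\le n$. Let $\Pi_\lambda$ be the orthogonal projection onto $W_\lambda$. Since $u\perp f^*$,
$$
|\langle z,\Phi_\lambda^*u\rangle_n|=|\langle h,u\rangle_{\mathcal H}|\le\sigma_{2d}^{-1/2}\|h\|_\mu\|u\|_{\mathcal H}.
$$
The last two displays give
$$
\|\Pi_\lambda z\|_n\le C_1\|h\|_\mu,\qquad C_1=3(2^{\beta+1}C_\beta/c_\beta)^{1/2}.\tag{17}
$$

***Step 3: cover the parameters.*** Multiply $\Phi_\lambda^*$ by $\det((T_n+\lambda)|_{\mathcal H_n})$. This shows that $W_\lambda$ is the column space of a full-rank $n\times d$ matrix whose entries are polynomials in $\lambda$ of degree at most $n$. By Cramer's rule, each entry of $\Pi_\lambda$ is a rational function of degree at most $2n^2$. The same holds for $M_\lambda$.

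These entries lie in $[-1,1]$, and a nonconstant one takes each value at most $2n^2$ times. Each entry therefore has total variation at most $4n^2$ on $[0,\bar\lambda]$. The variations of all entries sum to at most $8n^4$, however ill-conditioned the Gram matrix is.

For large $n$, we can thus cover $[0,\bar\lambda]\times[0,n]$ by at most $n^{14}$ closed rectangles with the following property. On each rectangle, $\tau$ varies by at most $n^{-4}$, and so do $M_\lambda$ and $\Pi_\lambda$ in operator norm.

***Step 4: use monotonicity.*** Fix one rectangle. Let $\Pi$ and $W$ be the values of $\Pi_\lambda$ and $W_\lambda$ at one of its points. Put
$$
t=\frac1{5e\sqrt{eL}},\qquad \eta=t\sqrt{d/n}.
$$
Let $\mathcal A$ be the set of $y\in\mathbb R^n$ with $\|y\|_n\le n$ such that, for some $z$ and some $(\lambda,\tau)$ in the rectangle,
$$
z-y=\operatorname{clip}_\tau(M_\lambda z),\qquad\|\Pi_\lambda z\|_n\le\eta .
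$$
Any such $z$ has $\|z\|_n\le2n$. The set $\mathcal A$ is compact and does not depend on the noise.

Take $y,y'\in\mathcal A$, with corresponding $z,z'$. Clipping is 1-Lipschitz in its argument and in its level, and $M_\lambda$ is a contraction. Hence
$$
\|(z-z')-(y-y')\|_n\le\|z-z'\|_n+3n^{-3}.
$$
Squaring and using $\|z-z'\|_n\le4n$ gives
$$
\|y-y'\|_n^2\le2\langle z-z',y-y'\rangle_n+25n^{-2}.
$$
Suppose now that $y-y'\in W$. Since $\|\Pi(z-z')\|_n\le2\eta+4n^{-3}$, we obtain
$$
\|y-y'\|_n\le4\eta+8n^{-3}+5n^{-1}\le5\eta
$$
for large $n$. Every slice of $\mathcal A$ parallel to $W$ therefore lies in a Euclidean ball of radius $5t\sqrt d$. Its $d$-dimensional volume is at most $(5t\sqrt{2\pi e})^d$.

***Step 5: bound the probability.*** Let $P$ be the conditional density of $\mathbf Y$, and let $|\cdot|$ be the Euclidean norm. Assumption 2.4 gives
$$
P(y+\zeta)P(y-\zeta)\ge P(y)^2e^{-L|\zeta|^2}.
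$$
By the arithmetic–geometric mean inequality,
$$
\int_WP(y+\zeta)\,d\zeta\ge P(y)(2\pi/L)^{d/2}.
$$
Thus the conditional density on each translate of $W$ is at most $(L/2\pi)^{d/2}$. The same argument in one dimension gives $p\le\sqrt{L/2\pi}$. Consequently,
$$
\mathbb P(\mathbf Y\in\mathcal A\mid X_1,\dots,X_n)\le(5t\sqrt{eL})^d=e^{-d}.
$$

The sum of these bounds over all rectangles and all admissible $d$ is at most $2n^{14}e^{-\log^2n}$, which tends to zero. Also $\|\mathbf Y\|_n\le n$ with probability tending to one. Outside these exceptional events, (16) and (17) give
$$
\|h\|_\mu\ge(t/C_1)\sqrt{d/n}
$$
for every admissible $d$ and every ridge triple with $\lambda\le\sigma_{2d}$ and $\tau\le n$.

Given $\lambda\le(\log n)^{-3\beta}$, choose $d=\lfloor\frac12(c_\beta/\max(\lambda,\underline\lambda))^{1/\beta}\rfloor$. Then $\sigma_{2d}\ge\max(\lambda,\underline\lambda)$, and $d\ge\log^2n$ for large $n$. This proves the theorem. ∎

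### S1.6 Proofs of Theorem 3.4 and Corollary 3.5

**Lemma S1.5 (Localization).** *Under the conditions of Theorem 3.4, fix $Q\ge1$. There is $C$ such that the following holds with probability tending to one. For all $\delta>0$ and $m\in[0,m_{\max}]$, every minimizer with $\Delta:=\|h\|_\mu\le Q\omega_n$ satisfies*
$$
\delta\le C\Delta,\qquad(n\Delta^2)^{-\beta}\le C\delta\bigl(\Delta+(m_0-m)_+\bigr).\tag{18}
$$

*Proof.* Each statement below holds with probability tending to one, simultaneously for all such minimizers.

***Step 1: control the empirical error.*** The target is nonzero, so $r\ge\|f\|_\mu\ge\|f^*\|_\mu/2>0$. Proposition 2.6 gives a ridge triple with $\tau\le C$.

Either $\lambda>(\log n)^{-3\beta}$, or Theorem 3.3 gives $\max(\lambda,\underline\lambda)\ge q\omega_n^2$ with $q=(c_1/Q^2)^\beta$. Since $\underline\lambda\ll\omega_n^2$, both cases yield $\lambda\ge q\omega_n^2$. Divide (8) by $\sqrt\lambda$ and use $Z(q\omega_n^2)=O_P(\omega_n)$ to obtain
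$$
\|h\|_{\mathcal H}\le\log n+C\tau/\omega_n .
$$
By (4),
$$
\|h\|_n\le2\Delta+n^{-1/2}\log^2n+C\tau\sqrt{\underline\lambda}/\omega_n.\tag{19}
$$
The coefficient of $\tau$ tends to zero. Lemma S1.1(a) therefore gives $\|s-s^*\|_n=o_P(1)$ uniformly.

***Step 2: separate the two biases.*** Put
$$
u_0=\frac{f^*}{\|f^*\|_{\mathcal H}}-\frac{Tb}{\|Tb\|_{\mathcal H}} .
$$
Because $f^*$ is not on the excluded ray, $\langle f^*,u_0\rangle_{\mathcal H}>0>\langle Tb,u_0\rangle_{\mathcal H}$. Truncating and rescaling $u_0$ gives a fixed finite combination $u$ of eigenfunctions with
$$
\langle f^*,u\rangle_{\mathcal H}\ge2,\qquad\langle b,u\rangle_\mu\le-2 .
$$
Since $|\langle h,u\rangle_{\mathcal H}|\le C\Delta$, we have $\langle f,u\rangle_{\mathcal H}\ge1$. Step 1 and the law of large numbers give $\langle s,u\rangle_n\le-1$. Pairing (2) with $u$ yields
$$
\lambda+\tau\le\lambda\langle f,u\rangle_{\mathcal H}-\tau\langle s,u\rangle_n
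=\langle\varepsilon-Sh,u\rangle_n\le n^{-1/2}\log n+C\|h\|_n .
$$
Insert (19) and absorb the term in $\tau$:
$$
\lambda+\tau+\|h\|_n\le C(\Delta+n^{-1/2}\log^2n).
$$

***Step 3: conclude.*** In particular, $\lambda\le C\omega_n$. Theorem 3.3 now applies and gives
$$
\Delta^2\ge c_1\lambda^{-1/\beta}/n\gg n^{-1}\log^4n .
$$
Hence $\tau+\|h\|_n+|\bar m-m_0|\le C\Delta$. Since $r$ is bounded below, $\delta=\tau/r\le C\Delta$. Finally, (3) and $\widehat m(f)\le\bar m+\|h\|_n$ give
$$
\left(\frac{c_1}{n\Delta^2}\right)^\beta\le\lambda\le C\delta\bigl(\Delta+(m_0-m)_+\bigr).\qquad∎
$$

*Proof of Theorem 3.4.* If $\Delta>\omega_n$, the bound holds because $\psi_n\le\omega_n$. Otherwise apply (18) with $Q=1$. It gives $\Delta\ge c\delta$ and
$$
n^{-\beta}\le C\Delta^{2\beta+1}\bigl(\omega_n+(m_0-m)_+\bigr).
$$
The latter inequality says that $\Delta\ge c\,\psi_n(m_0-m)$. ∎

*Proof of Corollary 3.5.* The order follows from Theorem 3.4 and from Theorem 3.1 at $\delta=\omega_n$.

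For the constant, choose $Q\ge1$ with $Q^2>\min F$. By (18), with probability tending to one, every radius with error at most $Q\omega_n$ lies in a fixed interval $[c\omega_n,C\omega_n]$. Enlarge this interval to include the radius that minimizes $F$. Theorem 3.2(ii) then shows that the normalized infimum converges to $\min F$.

The minimum occurs at $\ell^{1+1/\beta}=v(\beta-1+\kappa)/(\beta\kappa\rho^2)$ and equals $(\beta+1)\kappa\rho^2\ell$. This is the stated value. ∎

### S1.7 Proofs of Theorem 3.7 and Proposition 3.8

**Lemma S1.6 (Effective penalty).** *Fix $f^*\ne0$. Let $\delta>0$ and $\gamma\in\mathbb R$ be deterministic sequences, and put $\lambda_*=\delta^2+\delta\gamma/\rho$. Suppose that*
$$
\omega_n^2\ll\lambda_*\ll1,\qquad\delta^2\lesssim\lambda_*,\qquad B\delta^2\ll\lambda_*,\qquad m_0-m=\gamma+o_P(\lambda_*/\delta).
$$
*Then*
$$
\|\widetilde f_{\delta,m}-f^*\|_\mu=O_P\bigl(\lambda_*^{\alpha+1/2}+\lambda_*^{-1/(2\beta)}n^{-1/2}+\sqrt B\,\delta\bigr).
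$$

*Proof.* The hypotheses give $\delta|\gamma|\lesssim\lambda_*$ and $\delta(\bar m-m)=\delta\gamma+o_P(\lambda_*)$. Fix a small $\eta\in(0,\rho)$. With probability tending to one, $\Lambda\in[\lambda_*/2,2\lambda_*]$ whenever $|r-\rho|\le\eta$.

For competitive pairs in this strip, Lemma S1.3(b) bounds $\|h\|_\mu+\sqrt{\lambda_*}\,|r-\rho|$ by the claimed order, which is $o_P(\sqrt{\lambda_*})$. Thus no competitive pair has $|r-\rho|=\eta$. By convexity, all competitive pairs lie in the strip, including the minimizers. ∎

*Proof of Theorem 3.7.* By passing to subsequences, it suffices to treat two cases. If $\gamma_n=O(\omega_n)$, then $\delta\asymp\psi_n(\gamma_n)\asymp\omega_n$, and Theorem 3.1 applies.

If $\gamma_n\gg\omega_n$, write $\psi=\psi_n(\gamma_n)$. Then $\delta\le\psi\ll\omega_n$ and $\psi\gamma_n\asymp(n\psi^2)^{-\beta}$. Hence
$$
\lambda_*\asymp\delta\gamma_n\asymp\min\{(n\psi^2)^{-\beta},\delta_n^2\}\gg\omega_n^2 .
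$$
Lemma S1.6 applies, and each of its three terms is $O(\nu_n+\psi)$. ∎

*Proof of Proposition 3.8.* Work on the event $m_0/2\le\bar m\le2m_0$, and consider competitive pairs with $r\le\rho+1$. If $r+\rho=0$, then $h=0$. Otherwise $\Lambda\ge c\delta\ge\underline\lambda$ and $\Lambda\rho\le C\delta$, so
$$
A(\Lambda)\le\min\{R\Lambda^{\alpha+1/2},C\delta\Lambda^{-1/2}\}\lesssim\delta^{\frac{\alpha+1/2}{\alpha+1}} .
$$
By the choice of $\delta$, $\mathbb EZ(c\delta)$ is at most of the same order. Lemma S1.3(b) gives
$$
\|h\|_\mu+\sqrt\delta\,|r-\rho|=O_P\bigl(\delta^{\frac{\alpha+1/2}{\alpha+1}}\bigr)=o_P(\sqrt\delta).
$$
Thus, with probability tending to one, no competitive pair has $r=\rho+1$. By convexity, the bound applies to every minimizer. ∎

### S1.8 Proof of Theorem 4.1: Minimax rate after correction

Write $\delta=\delta_n$, $\widehat\rho=\|\widehat f^a\|_{\mathcal H}$, and $h^a=\widehat f^a-f^*$. Let $\widehat u$ be the average in the definition of $w$, so that $w=\delta\widehat\rho\,\widehat u$. By Lemma S1.3(a) and Theorem 3.1, it suffices to show that $\Gamma=O_P(\nu_n)$. We have
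$$
\Gamma\le R\nu_n+\delta|\widehat\rho-\rho|+\delta\widehat\rho\,\|(T+\delta^2)^{-1/2}(\widehat u-Tb)\|_{\mathcal H}.
$$
By (12), $\delta|\widehat\rho-\rho|=O_P(\nu_n)$ and $\widehat\rho=O_P(1)$.

Given $\widehat f^a$, the vector $\widehat u$ is an i.i.d. average with mean $T\widehat b$, where
$$
\widehat b(x)=\mathbb E[\operatorname{sgn}(\varepsilon-h^a(x))\mid X=x].
$$
The density bound gives $|\widehat b-b|\le C|h^a|$. The last norm in the bound for $\Gamma$ therefore has conditional mean at most
$$
\sqrt{\mathcal N(\delta^2)/n}+C\|h^a\|_\mu=O_P(\nu_n).\qquad∎
$$

### S1.9 Proof of Theorem 5.1: Exact threshold

Write $\delta=\delta_n$. Part (i) is Lemma S1.6 with $\gamma=-t\rho\delta$, for which $\lambda_*=(1-t)\delta^2$.

For (ii), Lemma S1.3(a) gives $D=O_P(\delta)$. Thus $r$ and $\|h\|_{\mathcal H}$ are $O_P(1)$, $\tau=o_P(1)$, and $f\ne0$ with probability tending to one. Since $\bar b=0$, Lemma S1.1(b) and (3) give
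$$
\lambda r=\delta^2\bigl(r-t\rho+o_P(1)\bigr).
$$
As $\lambda\ge0$, it follows that $r\ge t\rho-o_P(1)$. Also $\lambda\le\delta^2$ with probability tending to one.

Fix $Q\ge1$. If $\lambda\ge Q^2\omega_n^2$, then $r=\|f\|_{\mathcal H}$, and (8) gives
$$
(t-1)\rho-o_P(1)\le r-\rho\le\|h\|_{\mathcal H}\le2R\delta^{2\alpha}+\frac{4Z(\omega_n^2)}{Q\omega_n}.
$$
Since $Z(\omega_n^2)=O_P(\omega_n)$, this event has arbitrarily small limiting probability for large $Q$. Hence $\lambda=O_P(\omega_n^2)$, and Theorem 3.3 gives the lower bound.

For the upper bound, drop $\lambda\|h\|_{\mathcal H}^2$ from (7) and add $\omega_n^2\|h\|_{\mathcal H}^2$ to both sides. By (4) and (5),
$$
\tfrac34\|h\|_{[\omega_n^2]}^2\le(1+\tau)Z(\omega_n^2)\|h\|_{[\omega_n^2]}+\lambda\rho\|h\|_{\mathcal H}+\omega_n^2\|h\|_{\mathcal H}^2 .
$$
The last two terms are $O_P(\omega_n^2)$, so $\|h\|_\mu=O_P(\omega_n)$. ∎
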